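# An Elementary Proof of Second Order Conditions for Isoperimetric Control Problems

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Becerril and Rosenblueth on fixed endpoint control problems with $C^2$ data, piecewise continuous controls, and isoperimetric inequalities and equalities. The theorem states that, if an extremal yields a local minimum and satisfies a normality condition of strict Mangasarian-Fromovitz type, its second variation is nonnegative on the whole cone of critical directions. The admissible processes needed for comparison are obtained by minimizing one explicit function over a Euclidean ball. Apart from calculus and linear algebra, we use only the standard theory of ordinary differential equations. No implicit function theorem, separation theorem or multiplier rule is invoked.

*Keywords:* Isoperimetric control problems, second order necessary conditions, normality, penalty functions.

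*2010 Mathematics Subject Classification:* 49K15.

## 1. Introduction

In nonlinear programming, the Hessian of the Lagrangian at a local minimum is nonnegative on the critical cone whenever the strict Mangasarian-Fromovitz condition holds. This fact goes back to Hestenes [12] and Kyparisis [14].

For optimal control problems with isoperimetric constraints, the corresponding inequality was obtained in [11, Theorem 9.1, p. 285] under strong normality, an analogue of linear independence of the constraint gradients. Becerril and Rosenblueth [3, Theorem 5.10] showed that less is needed. It suffices to have normality relative to the set in which the inequalities with positive multipliers are turned into equalities. Their theorem is the subject of this paper.

The difficulty lies in finding admissible processes that leave the optimal one in a prescribed critical direction. In [3], equality constraints are treated first, by the implicit function theorem and a characterization of strong normality. A theorem of the alternative then provides a direction along which the remaining active inequalities become strict. Finally, an arbitrary critical direction is approximated by strict ones, and the contingent cone is shown to be closed.

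We replace these steps with one. Move the optimal control by $\epsilon v$, where $v$ is the critical direction, and add a correction depending on finitely many parameters $a$. If $V(\epsilon,a)$ is the vector of constraint violations, choose $a$ so as to minimize

$$\epsilon|V(\epsilon,a)|+|a|^2 .$$

Comparison with $a=0$ shows that the minimizer is $o(\epsilon)$. For small $\epsilon$ the violation at the minimizer is exactly zero, since otherwise the unit vectors $V/|V|$ would accumulate at a multiplier that normality forbids. Equalities and inequalities are handled together, and so are all critical directions.

The ingredients have a long history. Finite families of variations are classical [11]. Obtaining multipliers as limits of normalized violations is the penalty technique of McShane [15] and Hestenes [12]; see also [4, 10]. Minimizing an unsquared residual plus a distance term is familiar from the theory of error bounds [13]. Our contribution is their combination into a short and complete proof of the theorem of [3].

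Section 2 contains the problem and the theorem. Section 3 expresses normality in terms of first variations, and Section 4 constructs the admissible processes and finishes the proof. In Section 5 the construction is carried out on an example, and in Section 6 it is compared with other routes to the result.

## 2. Statement of the problem and the main result

Our notation is essentially that of [3]. Let $T=[t_0,t_1]$, let $O$ be relatively open in $T\times\mathbf R^n$, and fix $\xi_0,\xi_1\in\mathbf R^n$ and $b_1,\dots,b_q\in\mathbf R$. The real functions $L,L_1,\dots,L_q$ and the $\mathbf R^n$-valued function $f$ are of class $C^2$ on $O\times\mathbf R^m$.

A *process* is a pair in $X\times\mathcal U$, where $X$ consists of the piecewise $C^1$ maps $T\to\mathbf R^n$ and $\mathcal U$ of the piecewise continuous maps $T\to\mathbf R^m$. At discontinuities, pointwise relations refer to one-sided limits. Norms are Euclidean, and $*$ indicates transposition.

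Let $D$ be the set of processes $(x,u)$ such that the graph of $x$ lies in $O$ and

$$\dot x(t)=f(t,x(t),u(t))\quad(t\in T),\qquad x(t_0)=\xi_0,\quad x(t_1)=\xi_1 .$$

With $R=\{1,\dots,r\}$ and $Q=\{r+1,\dots,q\}$, put

$$I(x,u)=\int_{t_0}^{t_1}L(t,x(t),u(t))\,dt,\qquad I_\gamma(x,u)=b_\gamma+\int_{t_0}^{t_1}L_\gamma(t,x(t),u(t))\,dt,$$

$$S=\{(x,u)\in D\mid I_\alpha(x,u)\le0\ (\alpha\in R),\ I_\beta(x,u)=0\ (\beta\in Q)\}.$$

Problem (P) is to minimize $I$ on $S$, whose elements are called *admissible*. We say that $(x_0,u_0)\in S$ *solves* (P) if $I(x_0,u_0)\le I(x,u)$ for all $(x,u)\in S$ sufficiently close to $(x_0,u_0)$ in the uniform norm. The local solutions of [3], for which only $x$ is required to be close to $x_0$, are solutions in this sense.

Fix $(x_0,u_0)\in S$. We write $\tilde x_0(t)=(t,x_0(t),u_0(t))$, $A(t)=f_x(\tilde x_0(t))$ and $B(t)=f_u(\tilde x_0(t))$. The first variations of the constraints are

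$$I'_\gamma(y,v)=\int_{t_0}^{t_1}\{L_{\gamma x}(\tilde x_0(t))y(t)+L_{\gamma u}(\tilde x_0(t))v(t)\}\,dt .$$

Set

$$H(t,x,u,p,\lambda)=\langle p,f(t,x,u)\rangle-L(t,x,u)-\sum_{\gamma=1}^q\lambda_\gamma L_\gamma(t,x,u),$$

and let $[t]$ indicate evaluation at $(\tilde x_0(t),p(t),\lambda)$.

**Definition 2.1.** For $(p,\lambda)\in X\times\mathbf R^q$, we call $(x_0,u_0,p,\lambda)$ an *extremal* if

(a) $\lambda_\alpha\ge0$ and $\lambda_\alpha I_\alpha(x_0,u_0)=0$ $(\alpha\in R)$;

(b) $\dot p(t)=-H_x^*[t]$ and $H_u[t]=0$ $(t\in T)$.

Its *second variation* is

$$J''(y,v)=-\int_{t_0}^{t_1}\{\langle y,H_{xx}[t]y\rangle+2\langle y,H_{xu}[t]v\rangle+\langle v,H_{uu}[t]v\rangle\}\,dt .$$

Given $\lambda$ satisfying (a), let $R_0=\{\alpha\in R\mid\lambda_\alpha=0\}$ and

$$S_1=S_1(\lambda)=\{(x,u)\in D\mid I_\alpha(x,u)\le0\ (\alpha\in R_0),\ I_\beta(x,u)=0\ (\beta\notin R_0)\}.$$

Then $(x_0,u_0)\in S_1\subset S$. The cone $\mathcal R_{S_1}(x_0,u_0)$ of *critical directions* consists of the processes $(y,v)$ such that

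(i) $\dot y=Ay+Bv$ on $T$, and $y(t_0)=y(t_1)=0$;

(ii) $I'_\alpha(y,v)\le0$ for those $\alpha\in R_0$ with $I_\alpha(x_0,u_0)=0$;

(iii) $I'_\beta(y,v)=0$ for $\beta\notin R_0$.

**Definition 2.2.** The process $(x_0,u_0)$ is *normal relative to $S_1(\lambda)$* if $(\pi,\mu)\equiv(0,0)$ is the only pair in $X\times\mathbf R^q$ satisfying

(a) $\mu_\alpha\ge0$ and $\mu_\alpha I_\alpha(x_0,u_0)=0$ $(\alpha\in R_0)$;

(b) $\dot\pi(t)=-A^*(t)\pi(t)+\sum_1^q\mu_\gamma L^*_{\gamma x}(\tilde x_0(t))$ $(t\in T)$;

(c) $B^*(t)\pi(t)=\sum_1^q\mu_\gamma L^*_{\gamma u}(\tilde x_0(t))$ $(t\in T)$.

This is [3, Definition 4.1] applied to $S_1(\lambda)$. (In the restatement opening Section 5 of [3], the coefficients in (b) and (c) are misprinted as $\lambda_\gamma$.) We can now state the result to be proved.

**Theorem 2.3** (Becerril and Rosenblueth [3, Theorem 5.10]). *Let $(x_0,u_0,p,\lambda)$ be an extremal. If $(x_0,u_0)$ solves* (P) *and is normal relative to $S_1(\lambda)$, then $J''(y,v)\ge0$ for every $(y,v)\in\mathcal R_{S_1}(x_0,u_0)$.*

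## 3. Normality and the first variations

Let $N=q+n$. For $w\in\mathcal U$, let $y_w$ solve $\dot y=Ay+Bw$, $y(t_0)=0$, and define the linear map $\Lambda\colon\mathcal U\to\mathbf R^N$ by

$$\Lambda w=\big(I'_1(y_w,w),\dots,I'_q(y_w,w),\,y_w(t_1)\big).$$

The range of $\Lambda$ has dimension at most $N$. We may therefore fix $w_1,\dots,w_N\in\mathcal U$ whose images span it.

**Lemma 3.1.** *Let $(x_0,u_0)$ be normal relative to $S_1(\lambda)$. If $\nu\in\mathbf R^N$ satisfies*

$$\nu_\alpha\ge0,\quad\nu_\alpha I_\alpha(x_0,u_0)=0\quad(\alpha\in R_0),\qquad\langle\nu,\Lambda w_i\rangle=0\quad(i=1,\dots,N),$$

*then $\nu=0$.*

**Proof:** Write $\nu=(\mu,\eta)\in\mathbf R^q\times\mathbf R^n$. Let $\pi$ solve 2.2(b) with $\pi(t_1)=-\eta$, and put

$$h(t)=\sum_1^q\mu_\gamma L^*_{\gamma u}(\tilde x_0(t))-B^*(t)\pi(t).$$

Then $h\in\mathcal U$, and the differential equations for $\pi$ and $y_h$ give

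$$\frac{d}{dt}\langle\pi,y_h\rangle=\sum_1^q\mu_\gamma\{L_{\gamma x}(\tilde x_0)y_h+L_{\gamma u}(\tilde x_0)h\}-|h|^2 .$$

Integrating over $T$, we obtain $\int_{t_0}^{t_1}|h|^2dt=\langle\nu,\Lambda h\rangle$. The right side is zero because $\Lambda h$ is a linear combination of the $\Lambda w_i$. Hence $h\equiv0$, which is 2.2(c). By normality $(\pi,\mu)\equiv(0,0)$, and then $\eta=-\pi(t_1)=0$ as well. □

## 4. Proof of the main result

We quote one textbook result, the differentiable dependence of solutions of differential equations on parameters. For $v\in\mathcal U$ and $(\epsilon,a)\in\mathbf R\times\mathbf R^N$, put

$$u(t,\epsilon,a)=u_0(t)+\epsilon v(t)+\sum_1^Na_iw_i(t).$$

**Embedding theorem.** *For $(\epsilon,a)$ near the origin, the problem $\dot x=f(t,x,u(t,\epsilon,a))$, $x(t_0)=\xi_0$, has a solution $x(\cdot,\epsilon,a)\in X$ with graph in $O$. The function $x$ and its first derivatives in $(\epsilon,a)$ are continuous in $(t,\epsilon,a)$, and*

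$$x(\cdot,0,0)=x_0,\qquad x_\epsilon(\cdot,0,0)=y_v,\qquad x_{a_i}(\cdot,0,0)=y_{w_i}.$$

See [11, Theorem 14.2, p. 49]. Alternatively, apply [7, Chapter 1, Section 7] successively on the finitely many intervals where $u_0,v,w_1,\dots,w_N$ are all continuous.

**Proposition 4.1.** *Let $\lambda$ satisfy* 2.1(a)*, let $(x_0,u_0)$ be normal relative to $S_1(\lambda)$, and let $(y,v)\in\mathcal R_{S_1}(x_0,u_0)$. For all small $\epsilon>0$ there is $(x^\epsilon,u^\epsilon)\in S_1(\lambda)$ such that*

$$(x^\epsilon,u^\epsilon)=(x_0,u_0)+\epsilon(y,v)+o(\epsilon)\quad\text{uniformly on }T.\tag{1}$$

**Proof:** Note that $y=y_v$. Let $g(\epsilon,a)\in\mathbf R^N$ be the value of $(I_1,\dots,I_q,\,x(t_1)-\xi_1)$ at the process $(x(\cdot,\epsilon,a),u(\cdot,\epsilon,a))$. For some $\delta>0$, the function $g$ is $C^1$ on a neighborhood of $\{|\epsilon|\le\delta,\ |a|\le\delta\}$, and

$$g_\epsilon(0,0)=\Lambda v,\qquad g_{a_i}(0,0)=\Lambda w_i .$$

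Define the violation $V(\epsilon,a)\in\mathbf R^N$ by

$$V_j=\max\{g_j,0\}\quad(j\in R_0),\qquad V_j=g_j\quad(j\notin R_0).$$

The process belongs to $S_1$ exactly when $V(\epsilon,a)=0$. Since $\max\{s,0\}^2$ has derivative $2\max\{s,0\}$, the function $|V|$ is differentiable wherever $V\neq0$, with $\partial|V|/\partial a_i=\langle V/|V|,g_{a_i}\rangle$.

If $j\in R_0$ and $I_j(x_0,u_0)<0$, then $V_j$ vanishes near the origin. For every other $j$ we have $g_j(\epsilon,0)=\epsilon(\Lambda v)_j+o(\epsilon)$. Here, by (i)–(iii), $(\Lambda v)_j\le0$ if $j\in R_0$, and $(\Lambda v)_j=0$ otherwise. Thus $V(\epsilon,0)=o(\epsilon)$ as $\epsilon\to0+$.

For $0<\epsilon\le\delta$, let $a(\epsilon)$ minimize the continuous function

$$a\mapsto\epsilon|V(\epsilon,a)|+|a|^2\tag{2}$$

on the ball $|a|\le\delta$. Comparing with $a=0$, we get

$$|a(\epsilon)|^2\le\epsilon|V(\epsilon,0)|=o(\epsilon^2).$$

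So $a(\epsilon)=o(\epsilon)$, and the process $(x^\epsilon,u^\epsilon)$ with parameters $(\epsilon,a(\epsilon))$ satisfies (1).

It remains to show that $V(\epsilon,a(\epsilon))=0$ for small $\epsilon$. If not, there is a sequence $\epsilon\to0+$ along which $|a(\epsilon)|<\delta$, $V(\epsilon,a(\epsilon))\ne0$, and the vectors

$$\nu(\epsilon)=V(\epsilon,a(\epsilon))/|V(\epsilon,a(\epsilon))|$$

converge to a unit vector $\nu$. The gradient of (2) vanishes at $a(\epsilon)$, that is,

$$\langle\nu(\epsilon),g_{a_i}(\epsilon,a(\epsilon))\rangle=-2a_i(\epsilon)/\epsilon\qquad(i=1,\dots,N).$$

In the limit, $\langle\nu,\Lambda w_i\rangle=0$ for all $i$. For $\alpha\in R_0$, the definition of $V$ gives $\nu_\alpha\ge0$, with $\nu_\alpha=0$ if $I_\alpha(x_0,u_0)<0$. Lemma 3.1 yields $\nu=0$, a contradiction. □

The last step is the classical one, as in [11] and [3, Theorem 5.3].

**Proof of Theorem 2.3:** Put $F(t,x,u)=-H(t,x,u,p(t),\lambda)-\langle\dot p(t),x\rangle$. If $(x,u)\in S_1$, then $\dot x=f(t,x,u)$ and $\lambda_\gamma I_\gamma(x,u)=0$ for every $\gamma$. Therefore

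$$\int_{t_0}^{t_1}F(t,x(t),u(t))\,dt=I(x,u)-\sum_1^q\lambda_\gamma b_\gamma-\langle p(t_1),\xi_1\rangle+\langle p(t_0),\xi_0\rangle ,$$

so this integral and $I$ differ by a constant on $S_1$. By 2.1(b), $F_x$ and $F_u$ vanish along $(x_0,u_0)$. The second derivatives of $F$ in $(x,u)$ are those of $-H$, and are uniformly continuous on compact sets.

Given $(y,v)\in\mathcal R_{S_1}(x_0,u_0)$, take $(x^\epsilon,u^\epsilon)$ from Proposition 4.1. For small $\epsilon>0$, optimality, Taylor's formula and (1) give

$$0\le I(x^\epsilon,u^\epsilon)-I(x_0,u_0)=\int_{t_0}^{t_1}\{F(t,x^\epsilon,u^\epsilon)-F(t,x_0,u_0)\}\,dt=\tfrac12\epsilon^2J''(y,v)+o(\epsilon^2).$$

Dividing by $\epsilon^2$ and letting $\epsilon\to0$, we conclude that $J''(y,v)\ge0$. □

**Note 4.2.** Proposition 4.1 does not involve the cost, and $\lambda=0$ is allowed in it, in which case $S_1=S$. Moreover, (1) and the differential equation give $\dot x^\epsilon=\dot x_0+\epsilon\dot y+o(\epsilon)$ uniformly. Hence, under normality relative to $S$, every element of $\mathcal R_S(x_0,u_0)$ lies in the contingent cone of $S$ as defined in [3]. This is the nontrivial inclusion in the implication from normality to regularity, obtained there from Theorems 5.8 and 5.9.

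## 5. Example

The minimizer of (2) can sometimes be written down. The following case lies outside the scope of strong normality.

**Example 5.1.** Let $T=[0,1]$, $n=1$ and $m=r=q=2$. Consider the cost $I(x,u)=-\int_0^1u_1^2\,dt$ and the constraints

$$\dot x=u_1,\quad x(0)=x(1)=0,\qquad I_\alpha(x,u)=\int_0^1\{u_2+\alpha u_1^2\}\,dt\le0\quad(\alpha=1,2).$$

The process $(x_0,u_0)\equiv(0,0)$ forms an extremal with $(p,\lambda)\equiv(0,0)$. Conditions 2.2(b) and (c) reduce to $\pi\equiv0$ and $\mu_1+\mu_2=0$. Thus the process is normal relative to $S_1(0)=S$. It is not strongly normal, since $I'_1=I'_2$.

Take $w_1\equiv(0,1)$, $w_2\equiv(1,0)$ and $w_3\equiv(0,0)$. Let $v=(s,0)$, where $s=1$ on $[0,1/2)$ and $s=-1$ on $[1/2,1]$. Then $(y_v,v)$ is critical, $J''(y_v,v)=-2$, and

$$g(\epsilon,a)=\big(a_1+\epsilon^2+a_2^2,\ \ a_1+2\epsilon^2+2a_2^2,\ \ a_2\big).$$

The uncorrected control $\epsilon v$ violates both inequalities. The function (2) is bounded below by $\epsilon\max\{a_1+2\epsilon^2,0\}+|a|^2$. For $0<\epsilon\le1/4$, this bound has its only minimum at $(-2\epsilon^2,0,0)$, where it agrees with (2). Hence, for small $\epsilon$,

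$$a(\epsilon)=(-2\epsilon^2,0,0),\qquad u^\epsilon=(\epsilon s,-2\epsilon^2),\qquad g(\epsilon,a(\epsilon))=(-\epsilon^2,0,0).$$

The corrected process is admissible and has cost $-\epsilon^2=\frac12\epsilon^2J''(y_v,v)$, so $(x_0,u_0)$ does not solve (P).

The minimization has kept the second inequality active and released the first. No correction could keep both active, because $I_1=I_2=0$ forces $u_1\equiv0$.

## 6. Comparison with other works

The only complete proof of Theorem 2.3 that we know in print is that of [3]. Others can be assembled from general results, and we compare with these as well.

• **The original proof.** We share with [3] the embedding theorem and the concluding expansion of $F$. Lemma 3.1 and Proposition 4.1 take the place of Theorems 3.8, 4.4, 5.8 and 5.9 of [3], together with its Lemma 5.7 on linear forms and the closedness of the contingent cone. Strong normality and properness are never needed, and the trajectories are differentiated only once with respect to parameters. We do not reprove the characterizations of normality in [3], which have an interest of their own.

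• **General second order theories.** One may start from conditions in which the multiplier depends on the direction [8, 9, 17], adapt them to the present class of controls, and use the uniqueness of the multiplier [2]. One may also fix the discontinuities of the controls to obtain a Banach space, and apply Robinson's stability theorem [18] or the optimality conditions of [5]. A third possibility is to restrict the problem to the parameters $(\epsilon,a)$ and quote the finite dimensional theorem of [14]. In each case the main work lies inside the quoted result, whose usual proof combines a separation or duality argument with an implicit function, open mapping or fixed point theorem. In our proof, the existence of a minimum on a ball and the vanishing of a gradient do the work of both.

• **Penalty methods.** These are the closest in spirit. The quadratic penalties of [4, 10, 15] produce first order multipliers from points that are in general only asymptotically feasible, whereas the expansion of $F$ calls for feasible ones. Exact penalties lead to optimality conditions once exactness is established or assumed; see [6] and, for first order conditions in control, [1]. For a $C^1$ map such as $g$, the existence of feasible points in every linearized direction is known under the weaker hypothesis of quasinormality [4, 12], and it also follows from error bounds [13, 16]. We claim no novelty for that fact. The economy of (2) is that it requires no preliminary multiplier rule, exactness theorem or error bound. With the weight $\epsilon$, a single comparison gives $a(\epsilon)/\epsilon\to0$. This one estimate both keeps the prescribed direction and removes the right side of the stationarity equation, so that normality applies in the form in which it is defined.
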